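# Worst-case iteration complexity of cut generation for multivariate conditional value-at-risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noyan and Rudolf solve problems with multivariate conditional value-at-risk (CVaR) constraints by repeatedly adding a most violated univariate CVaR constraint. They prove finite convergence by showing that each cut comes from a different vertex of a polyhedron. We show that this vertex count gives the true worst-case order of the number of cuts. Let the scalarization set be the unit simplex, and start the algorithm from the empty set or from the vertices of the simplex. For any confidence level in $(0,1)$, $d\ge2$ criteria and $m\ge12d$ scenarios with arbitrary probabilities, the worst-case number of cuts lies between $(m/(9d))^d$ and $(3m/d)^d$. The lower bound needs only two decision variables. The objective is linear, the outcomes are affine, and no ties occur. For a fixed rational confidence level the coefficients have $O(d\log m)$ bits. With one decision variable, by contrast, the number of cuts for such linear problems is polynomial in the input length. For fixed $d$ we also obtain $\Omega(m^{d-1})$ cuts with equally likely scenarios, and the exact order $m^{2d-2}$ for any fixed mixture of CVaR at $d$ or more levels in $(0,1)$.

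**Keywords:** conditional value-at-risk; multiple criteria; cut generation; iteration complexity; lower bounds; hyperplane arrangements

---

**1. Introduction** A multivariate CVaR constraint compares a decision-based random vector with a benchmark. It requires every weighted sum of the criteria, with weights taken from a given polytope, to have at least as large a CVaR as the same weighted sum of the benchmark. Noyan and Rudolf (2013) introduced these constraints. They proved that on a finite probability space it is enough to impose them for finitely many weight vectors, which they call $d$-vertices. Their cut generation algorithm adds one $d$-vertex per iteration, so it terminates. Each iteration solves a mixed integer program, which makes the number of iterations important.

The known guarantee is far from the observed behavior. With $m$ scenarios and $d$ criteria, counting vertices gives a bound of order $m^d$. In Table 1 of Noyan and Rudolf (2013), the average number of cuts generated after initialization never exceeds 1.2. One might expect a much better guarantee when there are few decision variables, since few constraints then determine the optimum. Later studies strengthened the cut generation problem (Küçükyavuz and Noyan, 2016; Liu et al., 2017) and extended the approach to two-stage models (Noyan et al., 2017). We are not aware of a published lower bound on the number of iterations.

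The algorithm belongs to the family of exchange methods for semi-infinite programs (Blankenship and Falk, 1976), as does the method of Homem-de-Mello and Mehrotra (2009) for dominance constraints. The general bound of Mutapcic and Boyd (2009) for such methods is a power of the inverse tolerance, with the number of variables as the exponent. Lower bounds are known for the linear cuts of Kelley (1960); see Nesterov (2004, Section 3.3.2) and, in a multistage convex setting, Zhang and Sun (2022). Those examples draw their strength from the dimension of the decision space, as does the example of Klee and Minty (1972) for the simplex method. In our main construction the decision space is a rectangle in the plane.

The closest geometric work concerns zonotopes with large planar sections (Bern et al., 1995; Rörig et al., 2009). From it we borrow the idea of a zigzag that passes through many vertices of a hyperplane arrangement. Those results count faces. We must also make each vertex in turn the most violated one, while the master problem keeps every earlier CVaR constraint in full.

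Our results are listed below. The scalarization set is the unit simplex and all confidence levels lie in $(0,1)$. The lower bounds hold for both initializations proposed by Noyan and Rudolf: the empty set and the vertices of the simplex.

- For $d\ge2$ and $m\ge12d$, with arbitrary probabilities, the worst-case number of cuts lies between $(m/(9d))^d$ and $(3m/d)^d$ (Theorem 4.1). Two decision variables suffice for the lower bound. Thus for fixed $d$ the algorithm can generate a constant fraction of all $d$-vertices, and for $m=12d$ it can generate $2^d$ cuts.
- For equally likely scenarios, fixed $d$ and a fixed confidence level, $\Omega(m^{d-1})$ cuts can occur (Theorem 4.2).
- For fixed $d$ and a fixed mixed CVaR with at least $d$ levels, the worst case over arbitrary probabilities is $\Theta(m^{2d-2})$ cuts (Theorem 4.3). This matches the number of $d$-vertices of the lifted polyhedra that Noyan and Rudolf introduce for such risk measures.
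- Two variables are the minimum for superpolynomial behavior. With one variable, a nonconstant linear objective and a single confidence level, the number of cuts is polynomial in the input length (Proposition 5.1).

Section 2 describes the algorithm and counts the $d$-vertices. Section 3 constructs a slowly converging family of cuts without reference to risk measures. Section 4 realizes this family by CVaR constraints and proves the main theorems. Section 5 examines the assumptions, and Section 6 lists the remaining gaps.

**2. Basic concepts and upper bounds** Larger outcomes are preferred throughout. Numbered results of Noyan and Rudolf (2013) refer to the preprint version.

**2.1 CVaR and mixed CVaR** We write $[t]_+=\max(t,0)$ and use the following facts about a random variable $W$ on a finite probability space with measure $\Pi$.

- For $\alpha\in(0,1)$, following Rockafellar and Uryasev (2000),
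$$\mathrm{CVaR}_\alpha(W)=\max_{\eta\in\mathbb R}\Big\{\eta-\tfrac1\alpha\,\mathbb E[\eta-W]_+\Big\}.\tag{1}$$
The function being maximized is concave. Its one-sided derivatives show that the maximum is attained at every $\eta$ with
$$\Pi(W<\eta)\le\alpha\le\Pi(W\le\eta).\tag{2}$$
- If $W$ has realizations $W_i$ with probabilities $\pi_i$, linear programming duality gives
$$\mathrm{CVaR}_\alpha(W)=\min\Big\{\tfrac1\alpha\sum_i\gamma_iW_i\ :\ \sum_i\gamma_i=\alpha,\ 0\le\gamma_i\le\pi_i\Big\}.\tag{3}$$
- A *mixed CVaR with $L$ levels* is $\varrho=\sum_{l=1}^L\mu_l\,\mathrm{CVaR}_{\alpha_l}$, where $0<\alpha_1<\dots<\alpha_L<1$ and the weights $\mu_l>0$ sum to one. The case $L=1$ is ordinary CVaR.

**2.2 The problem and the algorithm** Let $C=\{\mathbf c\in\mathbb R^d_+:\mathbf 1^T\mathbf c=1\}$, with $d\ge2$. Its *boundary* consists of the vectors with a zero coordinate. An *instance* consists of a polytope $Z$, a linear objective $f$, a benchmark $\mathbf Y$, and an outcome vector $G(\mathbf z)$ that is affine in $\mathbf z$. Both random vectors are $d$-dimensional and are defined on the same $m$ scenarios. Define the *violation*
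$$V(\mathbf c,\mathbf z)=\varrho(\mathbf c^T\mathbf Y)-\varrho(\mathbf c^TG(\mathbf z)).$$
The problem is to maximize $f$ over the points $\mathbf z\in Z$ with $V(\mathbf c,\mathbf z)\le0$ for all $\mathbf c\in C$.

Let $\mathbf y_1,\dots,\mathbf y_m$ be the realizations of $\mathbf Y$, not necessarily distinct. Consider the line-free polyhedron
$$P^{(L)}=\big\{(\mathbf c,\boldsymbol\eta,\mathbf w)\in C\times\mathbb R^L\times\mathbb R_+^{L\times m}\ :\ w_{li}\ge\eta_l-\mathbf c^T\mathbf y_i\ \text{ for all }l,i\big\}.$$
A *$d$-vertex* is the $\mathbf c$-component of a vertex of $P^{(L)}$.

Some $d$-vertex always maximizes $V(\cdot,\mathbf z)$ over $C$, by the argument of Noyan and Rudolf (2013, Theorems 3.2 and 5.2). Indeed, (3) lets us replace $\varrho(\mathbf c^TG(\mathbf z))$ by a linear majorant that is exact at a maximizer. By (1), the resulting problem is a linear program over $P^{(L)}$, and the $\mathbf c$-component of any optimal vertex also maximizes $V(\cdot,\mathbf z)$.

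**Algorithm 1** (Noyan and Rudolf, 2013)

1. Choose a finite initial set $\tilde C\subset C$.
2. Solve the *master problem*: maximize $f$ over $Z$ subject to $V(\mathbf c,\mathbf z)\le0$ for $\mathbf c\in\tilde C$. Stop if it is infeasible. Otherwise let $\mathbf z^*$ be an optimal solution.
3. Solve the *cut generation problem*: find a $d$-vertex $\mathbf c^*$ that maximizes $V(\cdot,\mathbf z^*)$ over $C$.
4. Stop if $V(\mathbf c^*,\mathbf z^*)\le0$. Otherwise add $\mathbf c^*$ to $\tilde C$ and return to Step 2.

Noyan and Rudolf state the algorithm for $L=1$ and indicate the extension to mixtures. By the *number of cuts* we mean the number of vectors added in Step 4.

DEFINITION 2.1 *An instance with $L=1$ has* height *at most $H$ if two conditions hold. The coefficients of $f$, $G$, $\mathbf Y$ and of the inequalities describing $Z$ are integers of absolute value at most $H$. The confidence level and the probabilities have a common denominator at most $H$.*

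Multiplying $G$ and $\mathbf Y$ by the same positive number does not affect the algorithm, so we may clear their denominators.

**2.3 Counting $d$-vertices** A vector added in Step 4 cannot already belong to $\tilde C$. The next proposition therefore makes the finite convergence theorem of Noyan and Rudolf (2013, Theorem 6.1) quantitative.

PROPOSITION 2.1 *The number of $d$-vertices, and hence the number of cuts, is at most $\binom{m+d}{d}$ if $L=1$. For every $L$ it is at most $\big(\binom m2+d\big)^{d-1}$.*

Proof. At a vertex of $P^{(L)}$ we have $w_{li}=[\eta_l-\mathbf c^T\mathbf y_i]_+$, since otherwise $w_{li}$ could move in both directions. Consider the equation $\mathbf 1^T\mathbf c=1$ together with those equations $c_j=0$ and $\eta_l=\mathbf c^T\mathbf y_i$ that hold at the vertex.

Suppose that their solution set contains a line through $(\mathbf c,\boldsymbol\eta)$. Along a short segment of this line, $\mathbf c$ stays in $C$ and every term $[\eta_l-\mathbf c^T\mathbf y_i]_+$ is affine. The vertex is then the midpoint of a segment in $P^{(L)}$, which is impossible. So the equations determine $(\mathbf c,\boldsymbol\eta)$.

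If $L=1$, the equation $\mathbf 1^T\mathbf c=1$ and $d$ of the other $m+d$ possible equations suffice. In general, eliminating $\boldsymbol\eta$ shows that $\mathbf c$ is determined by $\mathbf 1^T\mathbf c=1$ and $d-1$ equations of the form $c_j=0$ or $\mathbf c^T(\mathbf y_i-\mathbf y_{i'})=0$. □

**3. A slowly converging family of cuts** In this section we fix integers $D\ge1$ and $q\ge2$, and set
$$N=q^D,\qquad K=(N+2)^2,\qquad \varepsilon=\frac1{100N^4},$$
$$Z=[1,N+2]\times[1,K],\qquad f(\mathbf z)=-z_1-z_2.\tag{4}$$
We first describe $N$ convex cuts that lead the master problem along a parabola. We then encode all of them in one function with only $O(Dq)$ terms.

**3.1 Cuts in the plane** Let $x_0=0$, and let $x_i=i+\delta_i$ for $i=1,\dots,N$, where
$$0\le\delta_i\le\frac1{100N}.\tag{5}$$
The perturbations are specified in Section 3.2. For $1\le i\le N$ and $0\le k\le N$ define
$$b_i(\mathbf z)=1+x_i(2z_1-i)-z_2,\qquad g_i(\mathbf z)=\frac{x_i+1-z_1}{2N}+[b_i(\mathbf z)]_+,$$
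$$\mathbf z^k=\big(x_k+1,\ 1+x_k(2x_k+2-k)\big).$$
With $\delta_0=0$ we have $z^k_2=(x_k+1)^2+x_k\delta_k$. Thus every $\mathbf z^k$ lies in $Z$, and $\mathbf z^0=(1,1)$.

The first term of $g_i$ pushes the solution forward, and it is largest for the last cut. The second term is a larger bonus, which at $\mathbf z^k$ goes to the next cut.

LEMMA 3.1

(i) *If $k\ge1$, $t\ge0$ and $g_k(\mathbf z)\le t$, then $z_1\ge z_1^k-2Nt$ and $z_2\ge z_2^k-4Nx_kt$. In particular, $g_k(\mathbf z)\le0$ implies $\mathbf z\ge\mathbf z^k$.*

(ii) *We have $g_i(\mathbf z^k)\le0$ for $i\le k$, and $g_i(\mathbf z^k)<0.6$ for $i\ge k+2$. For $k<N$ we have $0.93\le g_{k+1}(\mathbf z^k)\le1.33$.*

Proof. Put $\mathbf e=\mathbf z-\mathbf z^k$. Then $g_k(\mathbf z)=-e_1/(2N)+[2x_ke_1-e_2]_+$. If this is at most $t$, then $e_1\ge-2Nt$ and
$$e_2\ge\Big(2x_k-\frac1{2N}\Big)e_1-t\ge-4Nx_kt.$$
This proves (i), and it also shows that $g_k(\mathbf z^k)=0$.

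For (ii), expanding the definitions gives
$$b_i(\mathbf z^k)=1-(i-k-1)^2+\Big(2\delta_k(i-k)+2(x_k+1)(\delta_i-\delta_k)-(i\delta_i-k\delta_k)\Big).$$
By (5) and $N\ge2$, the large parenthesis has absolute value at most $(2N+2(N+2)+N)/(100N)\le0.07$.

The first term of $g_i(\mathbf z^k)$ is $(x_i-x_k)/(2N)$. It is negative for $i<k$, lies in $(0,0.26)$ for $i=k+1$, and is always below $0.51$. The quantity $1-(i-k-1)^2$ is at most $-3$ for $i<k$, equals $1$ for $i=k+1$, and is at most $0$ for $i\ge k+2$. The claims follow. □

**3.2 A tilted grid** Our building blocks are the *tent* and the *comb*,
$$\Lambda(h,\ell)=\big[\,|h|-|\ell|\,\big]_+,\qquad \Gamma_B(h,U,\lambda)=\sum_{b=0}^{B-1}\Lambda(h,U-b\lambda).$$
We call $h$ the *amplitude*. If $|h|\le\lambda/2$, at most one tent of the comb is nonzero, so
$$\Gamma_B(h,U,\lambda)=\Big[\,|h|-\min_{0\le b<B}|U-b\lambda|\,\Big]_+.\tag{6}$$

We want to place the $N$ cuts at the vertices of an arrangement of $Dq$ hyperplanes in $\mathbb R^D$. On the ordinary grid $\{0,\dots,q-1\}^D$, the index $i$ is an affine function of the vertex. However, $b_i$ also involves $i^2$, which is not. We therefore tilt the hyperplanes so that the coordinates of the $i$th vertex add up to an integer plus approximately $\varepsilon i(i-1)$. The integer takes at most $Dq$ values, so a single comb can remove it.

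For $\mathbf u\in\mathbb R^D$ define the affine functions
$$x(\mathbf u)=1+\sum_{j=1}^Dq^{j-1}u_j,\qquad \lambda_j(\mathbf u)=1+\varepsilon q^{j-1}x(\mathbf u),\qquad s(\mathbf u)=\sum_{j=1}^Du_j+\varepsilon\big(K+x(\mathbf u)\big).$$
Let $h(\mathbf u,\mathbf z)=\varepsilon\big(K+1+2x(\mathbf u)z_1-z_2\big)$. Suppressing arguments, put
$$\Phi(\mathbf u,\mathbf z)=\frac{\varepsilon(x+1-z_1)}{2N}+\Gamma_{Dq}(h,s,1)+2\sum_{j=1}^D\Big(\Gamma_q\big(\tfrac14,u_j,\lambda_j\big)-\tfrac14\Big).\tag{7}$$
This expression contains $2Dq$ tents. We use it only on the slab $\mathcal S=\{\mathbf u:|x(\mathbf u)|\le4N^2\}$. Since $q^{j-1}\le N/2$ and $N+2\le2N$, on $\mathcal S\times Z$ we have
$$|\lambda_j-1|\le0.01,\qquad |h|\le18\varepsilon N^3\le\tfrac18,\qquad \frac{\varepsilon(x+1-z_1)}{2N}\le\tfrac18.\tag{8}$$
Hence (6) applies to every comb in (7).

Write each $i\in\{1,\dots,N\}$ as $i=1+\sum_jq^{j-1}a_j$, with digits $a_j\in\{0,\dots,q-1\}$. Define
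$$S_i=\sum_{j=1}^Dq^{2j-2}a_j,\qquad x_i=\frac{i}{1-\varepsilon S_i},\qquad u^i_j=a_j(1+\varepsilon q^{j-1}x_i).$$
Since $0\le S_i\le N^2/2$, we have $0\le x_i-i\le\varepsilon N^3$, so (5) holds. Moreover,
$$x(\mathbf u^i)=i+\varepsilon S_ix_i=x_i.$$
Thus $\mathbf u^i$ lies on the $D$ hyperplanes $u_j=a_j\lambda_j(\mathbf u)$.

The *cell* of $i$ is the set of $\mathbf u\in\mathcal S$ with $|u_j-a_j\lambda_j(\mathbf u)|<\frac14$ for all $j$. By (8), the cells are disjoint and lie in the open box $\mathcal B=(-1,2q-1)^D$.

LEMMA 3.2 *Let $\mathbf z\in Z$ and $\mathbf u\in\mathcal S$.*

(i) *$\Phi(\mathbf u^i,\mathbf z)=\varepsilon g_i(\mathbf z)$ for every $i$.*

(ii) *If $\mathbf u$ lies in no cell, then $\Phi(\mathbf u,\mathbf z)<0$.*

(iii) *If $\mathbf u\ne\mathbf u^i$ lies in the cell of $i$, then $\Phi(\mathbf u,\mathbf z)<\Phi(\mathbf u^i,\mathbf z)$.*

Proof. By (6), the last term of (7) equals
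$$-2\sum_j\min\Big\{\tfrac14,\ \min_b|u_j-b\lambda_j|\Big\}.$$
Outside the cells this is at most $-\frac12$. The other two terms total at most $\frac14$ by (8), which proves (ii).

Now let $\mathbf u$ lie in the cell of $i$, and put $r_j=u_j-a_j\lambda_j(\mathbf u)$. The last term of (7) is then $-2\|\mathbf r\|_1$. Substituting $u_j=a_j\lambda_j(\mathbf u)+r_j$ into the definitions of $x$ and $s$ gives
$$(1-\varepsilon S_i)\,x(\mathbf u)=i+\sum_jq^{j-1}r_j,\qquad s(\mathbf u)=\sum_ja_j+\varepsilon\big(K+i\,x(\mathbf u)\big)+\sum_jr_j.\tag{9}$$

At $\mathbf u=\mathbf u^i$ we have $\mathbf r=\mathbf 0$. The integer nearest to $s$ is $\sum_ja_j\in\{0,\dots,Dq-1\}$, at distance $\varepsilon(K+ix_i)<\frac12$. Also $h\ge0$, because $z_2\le K$. By (6),
$$\Gamma_{Dq}(h,s,1)=[h-\varepsilon(K+ix_i)]_+=\varepsilon[b_i(\mathbf z)]_+,$$
which proves (i).

For general $\mathbf u$ in the cell, (9) gives $|x(\mathbf u)-x_i|\le N\|\mathbf r\|_1$. Consequently,
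$$|s(\mathbf u)-s(\mathbf u^i)|\le(1+\varepsilon N^2)\|\mathbf r\|_1,\qquad |h(\mathbf u,\mathbf z)-h(\mathbf u^i,\mathbf z)|\le4\varepsilon N^2\|\mathbf r\|_1.$$
The right-hand side of (6) is 1-Lipschitz in each of $h$ and $U$. Therefore
$$\Phi(\mathbf u,\mathbf z)-\Phi(\mathbf u^i,\mathbf z)\le\Big(\frac\varepsilon2+1+5\varepsilon N^2-2\Big)\|\mathbf r\|_1\le-\frac12\|\mathbf r\|_1.$$
Finally, $\mathbf r=\mathbf 0$ forces $x(\mathbf u)=x_i$ and hence $\mathbf u=\mathbf u^i$. This proves (iii). □

**3.3 The resulting run of the algorithm** The next proposition reduces each of our lower bounds to realizing $\Phi$ as a violation function.

PROPOSITION 3.1 *Consider an instance with $Z$ and $f$ as in (4). Suppose that $V(\mathbf c,\mathbf z)=p\,\Phi(\mathbf u(\mathbf c),\mathbf z)$ on $C\times Z$, where $p>0$ and the map $\mathbf u:C\to\mathcal S$ has two properties:*

(a) *each $\mathbf u^i$ has exactly one preimage $\mathbf c^i$;*

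(b) *no boundary point of $C$ is mapped into $\mathcal B$.*

*Start Algorithm 1 from any finite, possibly empty, set of boundary points. Then it generates exactly the cuts $\mathbf c^1,\dots,\mathbf c^N$, in this order. Every master problem, and every cut generation problem that yields a cut, has a unique optimal solution.*

Proof. By (b) and Lemma 3.2(ii), the initial constraints hold on all of $Z$. The first master problem therefore has the unique solution $\mathbf z^0$.

By Lemma 3.2(i), the cut $\mathbf c^i$ is the constraint $g_i\le0$. Suppose that the cuts $\mathbf c^1,\dots,\mathbf c^k$ have been added. By Lemma 3.1, the point $\mathbf z^k$ is feasible for the master problem, and every feasible point is coordinatewise at least $\mathbf z^k$. So $\mathbf z^k$ is the unique optimum.

If $k<N$, Lemmas 3.1(ii) and 3.2 show that $\mathbf u^{k+1}$ is the unique maximizer of $\Phi(\cdot,\mathbf z^k)$ on $\mathcal S$, and that the maximum is positive. By (a), $\mathbf c^{k+1}$ is the unique maximizer of $V(\cdot,\mathbf z^k)$ on $C$. It is therefore a $d$-vertex, and the algorithm adds it. If $k=N$, the same lemmas give $V(\cdot,\mathbf z^N)\le0$, and the algorithm stops. □

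REMARK 3.1 *In this run, the maximal violations at any two nonterminal iterates differ by a factor of less than $3/2$. On the other hand, the single cut $\mathbf c^N$ would have produced the optimal solution.*

**4. Main results** We now realize $\Phi$ by CVaR constraints. We use the identity
$$[\ell+h]_++[\ell-h]_+-2[\ell]_+=\Lambda(h,\ell).\tag{10}$$
It says that a mean-preserving spread of an atom, in the sense of Rothschild and Stiglitz (1970), raises the expected shortfall by a tent.

**4.1 Realizing tents by CVaR** An affine function $\phi$ on $C$ equals $\mathbf c^T\mathbf y$, where $\mathbf y$ lists the values of $\phi$ at the vertices of $C$. We can therefore specify a scenario by giving its scalarized values. The benchmark value must be affine in $\mathbf c$. The outcome value must be *biaffine*, that is, affine in each of $\mathbf c$ and $\mathbf z$ separately.

DEFINITION 4.1 *A* block of size $M+2J$ *is a function*
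$$\Psi(\mathbf c,\mathbf z)=\sum_{j=1}^J\omega_j\,\Lambda\big(h_j(\mathbf c,\mathbf z),\ \eta(\mathbf c)-v_j(\mathbf c)\big).$$
*Here $\omega_j>0$, the $v_j$ are affine, and the $h_j$ are biaffine. For some fixed rank $r$, the value $\eta(\mathbf c)$ is the $r$th smallest of the values of $M\ge1$ affine functions $\zeta_1,\dots,\zeta_M$.*

LEMMA 4.1 *Let $\varrho$ be a mixed CVaR with $L$ levels, let $\Psi_1,\dots,\Psi_L$ be blocks of total size $m_0$, and let $A$ be biaffine. Then there are $p>0$, a benchmark and an affine outcome mapping on $m_0+L+1$ scenarios such that*
$$V=p\,(A+\Psi_1+\dots+\Psi_L)\quad\text{on }C\times Z.$$

Proof. Choose an integer $T\ge1$ that bounds every $|\zeta_j|$ and every $|v_j|+|h_j|$ on $C\times Z$. We first treat $A=0$, using three kinds of scenarios.

- Each $\zeta_j$ of block $l$ gives a *heavy* scenario of probability $\pi$. Its benchmark and outcome values are both $4lT+\zeta_j$.
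- Each tent of block $l$ gives two *light* scenarios, each of probability $p\,\omega_j\alpha_l/\mu_l$. Both have benchmark value $4lT+v_j$. Their outcome values are $4lT+v_j\pm h_j$.
- For $l=0,\dots,L$ there is a *filler* scenario. Its benchmark and outcome values are both $(4l+2)T$.

Let $M_l$ and $r_l$ be the parameters of block $l$, and put $\alpha_0=0$ and $\alpha_{L+1}=1$. Choose $\pi>0$ with
$$\pi\sum_lM_l<\min_l(\alpha_{l+1}-\alpha_l).$$
Then choose $p>0$ so that the light scenarios of each block have total probability at most $\pi$. Assign the filler probabilities so that the scenarios lying below block $l$ have total probability $\alpha_l-r_l\pi$, and give the remainder to the last filler. Filler $l$ receives at least $\alpha_{l+1}-\alpha_l-(M_l+M_{l+1})\pi>0$, where $M_0=M_{L+1}=0$.

Fix $l$, and let $\eta=4lT+\eta_l(\mathbf c)$, where $\eta_l$ is the order statistic of block $l$. For both the benchmark and the outcome, the probability of a value below $\eta$ is at most
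$$(\alpha_l-r_l\pi)+(r_l-1)\pi+\pi=\alpha_l.$$
The probability of a value at most $\eta$ is at least $(\alpha_l-r_l\pi)+r_l\pi=\alpha_l$. By (2), the same $\eta$ is optimal in (1) for both random variables.

In the difference of the two CVaR values, the heavy and filler scenarios cancel. By (10), each light pair contributes a tent. The tents from other blocks vanish, because their centers are at distance at least $2T$ from $\eta$. The difference at level $\alpha_l$ is therefore $p\Psi_l/\mu_l$. Summing with weights $\mu_l$ proves the claim for $A=0$.

For general $A$, subtract $pA(\mathbf c,\mathbf z)$ from the outcome value of every scenario. This adds $pA$ to the violation. □

**4.2 A single confidence level** The simplex has dimension $d-1$, but we need a grid of dimension $d$. The value-at-risk supplies the missing coordinate. We make its graph zigzag through all the points $\mathbf u^i$, in the spirit of Rörig et al. (2009).

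THEOREM 4.1 *Let $\varrho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, and let $d\ge2$, $m\ge12d$ and $q=\lfloor m/(6d)\rfloor$.*

(i) *On every instance with at most $m$ scenarios, Algorithm 1 generates at most $(3m/d)^d$ cuts.*

(ii) *There is an instance with two decision variables and at most $m$ scenarios, with unequal probabilities, on which it generates exactly*
$$q^d\ \ge\ \Big(\frac m{9d}\Big)^d$$
*cuts from any initial set of boundary points of $C$. All master solutions and all generated cuts are uniquely determined. If $\alpha$ is rational, the instance can be chosen of height $q^{O(d)}$, where the implied constant depends only on $\alpha$.*

Proof. Part (i) follows from Proposition 2.1, since $\binom{m+d}d\le(e(m+d)/d)^d\le(3m/d)^d$ for $m\ge12d$.

For (ii), note that $q\ge2$ and $q\ge m/(9d)$. We use Section 3 with $D=d$, and proceed in four steps.

*Coordinates.* Let $\theta=q^{-1}+\dots+q^{-(d-1)}$, so that $1/q\le\theta<1$. For $\mathbf c\in C$ and $\eta\in\mathbb R$, define $\mathbf u(\mathbf c,\eta)$ by
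$$u_j=(q+1)(2dq\,c_j-1)+\eta\quad(j<d),\qquad u_d=-\theta\eta.$$
The map $(\mathbf c,\eta)\mapsto\mathbf u$ is injective, because
$$u_j+u_d/\theta=(q+1)(2dq\,c_j-1)\qquad(j<d).\tag{11}$$
If $\mathbf u\in\mathcal B$, then (11) gives $0<c_j<1/d$ for all $j<d$, and so $c_d>0$. Thus every point of $\mathcal B$ comes from a unique pair $(\mathbf c,\eta)$, and this $\mathbf c$ is not on the boundary.

The coefficient of $\eta$ in $x$ is $\sum_{j<d}q^{j-1}-\theta q^{d-1}=0$. Hence $x$, the $\lambda_j$ and $h$ do not depend on $\eta$. Furthermore,
$$|x|\le1+q^{d-2}(q+1)(2dq+d)\le4dN\le4N^2,$$
so the map takes values in $\mathcal S$.

*The zigzag.* Let $\eta(\mathbf c)$ be the median of the following $2q-1$ affine functions of $\mathbf c$:
$$\zeta_b=-b\lambda_d/\theta\quad(0\le b\le q-1),\qquad \zeta'_b=4q^2\big(bq^{d-1}+\tfrac12-x\big)\quad(1\le b\le q-1).$$
Set $\mathbf u(\mathbf c)=\mathbf u(\mathbf c,\eta(\mathbf c))$. This map is injective and has property (b) of Proposition 3.1.

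To verify (a), let $(\mathbf c^i,\eta^i)$ be the pair corresponding to $\mathbf u^i$, and let $a=a_d$ be the leading digit of $i$. Then $\eta^i=\zeta_a(\mathbf c^i)$, and $-2q^2<\eta^i\le0$ by (8). Since $aq^{d-1}+1\le i\le(a+1)q^{d-1}$, the following hold at $\mathbf c^i$:

- $\zeta_b<\eta^i$ for $b>a$, and $\zeta_b>\eta^i$ for $b<a$;
- $\zeta'_b\le-2q^2<\eta^i$ for $b\le a$, and $\zeta'_b>0\ge\eta^i$ for $b>a$.

Exactly $q-1$ of the values are below $\eta^i$, and exactly $q-1$ are above it. So $\eta(\mathbf c^i)=\eta^i$, and (a) holds.

*The block.* The second argument of each tent in (7) has the form $\kappa(\eta-v(\mathbf c))$, with $v$ affine. For the combs in $u_1,\dots,u_{d-1}$ we have $\kappa=1$. For the comb in $u_d$ we have $\kappa=-\theta$, and for the comb in $s$ we have $\kappa=d-1-\theta$. None of these numbers is zero, and
$$\Lambda\big(h,\kappa(\eta-v)\big)=|\kappa|\,\Lambda(h/\kappa,\eta-v).$$
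Thus $\Phi(\mathbf u(\mathbf c),\mathbf z)$ is a biaffine function plus one block of size $2q-1+4dq$. Lemma 4.1 realizes it with $4dq+2q+1\le6dq\le m$ scenarios. Proposition 3.1 now gives the number of cuts and the uniqueness statement.

*The height.* Let $\alpha$ be rational. In Lemma 4.1 we can take $T$, $1/\pi$ and $1/p$ to be integers of size $N^{O(1)}$. All data are then polynomials of bounded degree, with integer coefficients of size $N^{O(1)}$, in the numbers
$$\tfrac12,\quad \tfrac1N,\quad \varepsilon,\quad \theta,\quad \tfrac1\theta,\quad \tfrac1{d-1-\theta},\quad \pi,\quad p,\quad \alpha.$$
Each of these has numerator and denominator of size $N^{O(1)}$. Clearing denominators gives height $N^{O(1)}=q^{O(d)}$. □

COROLLARY 4.1 *For every fixed rational $\alpha\in(0,1)$ and every $d\ge2$, Algorithm 1 can generate $2^d$ cuts on an instance with two decision variables, at most $12d$ scenarios and $O(d)$-bit coefficients. In particular, the number of cuts is not polynomially bounded in the input length.*

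**4.3 The equal probability case** Sampled models have equally likely scenarios, so we cannot make some scenarios heavier than others. We can still use a grid of dimension $D=d-1$, through the affine map
$$u_j(\mathbf c)=2dq\,c_j-1\qquad(j=1,\dots,d-1).\tag{12}$$

OBSERVATION 4.1 *The map (12) is injective on $C$, and the box $\mathcal B$ corresponds to the vectors with $0<c_j<1/d$ for all $j<d$. Also $|x|\le1+\frac N2(2dq+d)\le2dqN\le4N^2$, since $dq\le2Dq\le2N$. Hence the map takes values in $\mathcal S$ and has properties (a) and (b) of Proposition 3.1.*

THEOREM 4.2 *Let $\varrho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, let $d,q\ge2$, and let*
$$m\ge\frac{6(d-1)q}{\min(\alpha,1-\alpha)}.$$
*There is an instance with two decision variables and $m$ equally likely scenarios on which Algorithm 1 generates exactly $q^{d-1}$ cuts from any initial set of boundary points. All master solutions and all generated cuts are uniquely determined.*

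Proof. Substitute (12) into (7), and list each tent with coefficient 2 twice. Then $\Phi$ is a biaffine function $A$ plus $3Dq$ tents $\Lambda(h_j,\ell_j)$, where $\ell_j$ is affine in $\mathbf c$ and $h_j$ is biaffine.

For each tent create two scenarios with benchmark value $\ell_j$ and outcome values $\ell_j\pm h_j$. Give the remaining $m-6Dq$ scenarios the value zero. By the assumption on $m$, the point $\eta=0$ satisfies (2) for both the benchmark and the outcome. By (10), the violation is $p\sum_j\Lambda(h_j,\ell_j)$, where $p=1/(\alpha m)$.

Subtracting $pA$ from all outcome values gives $V=p\Phi$. Observation 4.1 and Proposition 3.1 complete the proof. □

**4.4 Mixed CVaR** Noyan and Rudolf (2013, Proposition 5.2) observe that lifting a polyhedron can create new projected vertices. For the polyhedra $P^{(L)}$, the upper bound in Proposition 2.1 grows from order $m^d$ to order $m^{2d-2}$. The algorithm can attain the larger bound too. The reason is that a comb with its own confidence level needs only about the square root of its number of tents as scenarios.

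THEOREM 4.3 *Let $\varrho$ be a mixed CVaR with $L\ge d\ge2$ levels, and let $n\ge1$. There is an instance with two decision variables and at most $6dn+2L$ scenarios on which Algorithm 1 generates exactly $(2n^2)^{d-1}$ cuts from any initial set of boundary points. All master solutions and all generated cuts are uniquely determined. Consequently, for fixed $d$ and $\varrho$, the worst-case number of cuts with at most $m$ scenarios and arbitrary probabilities is $\Theta(m^{2d-2})$.*

Proof. Use Section 3 with $D=d-1$ and $q=2n^2$, together with the map (12). The function $\Phi$ contains $d$ combs. Each has the form $\Gamma_{2nR}(h,U,\lambda)$, where $U$ and $\lambda$ are affine in $\mathbf c$ and $|h|\le\lambda/2$. For $D$ of the combs $R=n$, and for the remaining one $R=Dn$.

Split the points $b\lambda$, $0\le b<2nR$, into $R$ consecutive groups of $2n$ points. For $0\le r<R$, group $r$ is symmetric about $(2nr+n-\frac12)\lambda$. Its points lie at distances $(t-\frac12)\lambda$ from this center, for $t=1,\dots,n$. Put
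$$\zeta_r=U-\big(2nr+n-\tfrac12\big)\lambda,\qquad \eta=\min_r|\zeta_r|.$$
A group whose center is nearest to $U$ contains a point nearest to $U$, on the same side of that center. Hence
$$\min_b|U-b\lambda|=\min_{1\le t\le n}\big|\eta-(t-\tfrac12)\lambda\big|.$$
Applying (6) to both sides, we obtain
$$\Gamma_{2nR}(h,U,\lambda)=\sum_{t=1}^n\Lambda\big(h,\ \eta-(t-\tfrac12)\lambda\big).$$

Now $\eta$ is the $(R+1)$st smallest of the $2R$ affine functions $\pm\zeta_r$. The comb is therefore a block of size $2R+2n$. We add $L-d$ zero blocks, each with $M=1$ and $J=0$. Lemma 4.1 realizes $\Phi$ with
$$4Dn+(2Dn+2n)+(L-d)+L+1\le6dn+2L$$
scenarios. Observation 4.1 and Proposition 3.1 give the stated run. Taking $n=\lfloor(m-2L)/(6d)\rfloor$ and comparing with Proposition 2.1 proves the last assertion. □

**5. The role of the assumptions** In this section $\varrho=\mathrm{CVaR}_\alpha$. We show that the second decision variable is needed. We then consider benchmarks that arise from a decision, and larger initial sets.

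**5.1 One decision variable** With one variable, each iteration moves at least as far as a Newton step for the maximal violation. The following proof adapts the standard analysis of the discrete Newton method (Radzik, 1992).

PROPOSITION 5.1 *On an instance of height at most $H$ with one decision variable and a nonconstant objective, Algorithm 1 generates $O(d\log(dH))$ cuts.*

Proof. We may assume that the objective is to maximize $z$. Let the cuts $\mathbf c_0,\dots,\mathbf c_T$ be generated at the points $z_0>\dots>z_T$, with violations $v_k>0$. Assume $T\ge2$.

Fix an optimal vertex $\boldsymbol\gamma$ of (3) for $\mathbf c_k^TG(z_k)$. This gives an affine minorant
$$\psi_k(z)=v_k+s_k(z-z_k)\le V(\mathbf c_k,z),\qquad |s_k|\le H.$$
By the proof of Proposition 2.1 and Cramer's rule, $\mathbf c_k$ has a common denominator at most $\Delta=(d+1)!\,H^{d+1}$. At the vertices of (3), the ratios $\gamma_i/\alpha$ have a common denominator at most $H$. The two coefficients of $\psi_k$ therefore have a common denominator at most $H\Delta$.

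For $k<T$ we have $\psi_k(z_{k+1})\le0$. So $s_k$ is positive, and hence $s_k\ge1/(H\Delta)$. The root $r_k$ of $\psi_k$ lies in $[z_{k+1},z_k)$ and has denominator at most $H^2\Delta$.

For $k\le T-2$, the maximality of $v_k$ gives
$$v_k\ge\psi_{k+1}(z_k)=v_{k+1}+s_{k+1}(z_k-z_{k+1})\ge v_{k+1}+s_{k+1}v_k/s_k.$$
Thus $v_{k+1}/v_k+s_{k+1}/s_k\le1$, which implies $v_{k+1}s_{k+1}\le v_ks_k/4$. Since $r_{k+1}<r_k<z_k$, we also have
$$v_k\ge\psi_{k+1}(z_k)\ge s_{k+1}(r_k-r_{k+1})\ge(H\Delta)^{-1}(H^2\Delta)^{-2}.$$
Finally, $|z_0|\le H$ gives $v_0s_0\le3H^3$. Taking $k=T-2$, we conclude that $4^{T-2}\le3H^9\Delta^4$. □

**5.2 Benchmark decisions** In applications the benchmark is often the outcome of a feasible decision. One additional variable lets us impose this restriction.

COROLLARY 5.1 *The number of cuts in Theorem 4.1(ii) is also attained by an instance with three decision variables in which the benchmark is the outcome of a feasible decision.*

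Proof. Start from the instance of Theorem 4.1. Replace $Z$ by the pyramid $\{(\tau\mathbf z,\tau):\mathbf z\in Z,\ 0\le\tau\le1\}$. Use the outcome $(1-\tau)\mathbf Y+\tau G(\mathbf z)$ and the objective $W\tau-\tau(z_1+z_2)$. Both are affine in the new variables $(\tau\mathbf z,\tau)$. The apex has outcome $\mathbf Y$, and the facet $\tau=1$ is the original instance.

Let $B$ bound $|\mathbf c^T(G(\mathbf z)-\mathbf Y)|$ over $C\times Z$ and all scenarios. Put $\sigma_k=z_1^k+z_2^k$, so that $\sigma_k\le2K$. Suppose that $(\tau\mathbf z,\tau)$ satisfies the cut $\mathbf c^k$. CVaR is 1-Lipschitz in the maximum norm, so $p\varepsilon g_k(\mathbf z)\le(1-\tau)B$. Lemma 3.1(i) then gives
$$z_1+z_2\ge\sigma_k-(1-\tau)B',\qquad B'=\frac{6N^2B}{p\varepsilon}.$$
For $k=0$ this inequality holds on all of $Z$. The objective value is thus at most
$$W-\sigma_k-(1-\tau)(W-\sigma_k-B').$$

Take $W>2K+B'$. After $k$ cuts, the point $(\mathbf z^k,1)$ is feasible for the master problem and has value $W-\sigma_k$. Every optimal solution therefore has $\tau=1$, and by induction the run is unchanged. □

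**5.3 Larger initial sets** The $d$-vertices depend only on the benchmark and on $C$. One could therefore precompute many of them and use them as the initial set. This does not remove the exponential behavior unless the set is itself exponentially large.

COROLLARY 5.2 *Let $\mathbf Y$ be the benchmark of Theorem 4.1(ii), and let $\tilde C\subset C$ be any set of $k$ vectors, where $1\le k<q^d$. There is an instance with benchmark $\mathbf Y$ and two decision variables on which Algorithm 1, started from $\tilde C$, generates at least $q^{d-1}/k$ cuts.*

Proof. Let $t\le d$ be the least integer with $q^t>k$. Grouping the indices by their $t$ leading digits splits $\{1,\dots,N\}$ into $q^t$ intervals. The cells are disjoint, so there is an interval $I=\{i_0+1,\dots,i_1\}$ whose cells contain no point of $\mathbf u(\tilde C)$.

In the comb of each of the $t$ leading coordinates, keep the tent of the digit shared by $I$ and set the other amplitudes to zero. The benchmark and the probabilities in Lemma 4.1 can be kept as they are. On the cells of $I$, the function $\Phi$ is unchanged. Everywhere else on $\mathcal S$, one of the coordinate combs vanishes, so $\Phi<0$ as in Lemma 3.2(ii). In particular, the initial constraints hold on all of $Z$.

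Replace $Z$ by the rectangle $\{\mathbf z\in Z:\mathbf z\ge\mathbf z^{i_0}\}$. The proof of Proposition 3.1 shows that the algorithm generates $\mathbf c^{i_0+1},\dots,\mathbf c^{i_1}$. Their number is $q^{d-t}$, which is at least $q^{d-1}/k$ because $q^{t-1}\le k$. □

**6. Conclusion and future research** For the unit simplex, arbitrary probabilities and $m\ge12d$, the vertex count behind the finite convergence theorem of Noyan and Rudolf is optimal up to an absolute constant in the base of the power. This remains true with two decision variables and short coefficients, and no tie-breaking rule changes it. For fixed $d$, the count for their lifted polyhedra has the optimal order once the mixture has at least $d$ levels.

These bounds concern the rule of adding a most violated CVaR constraint at an optimum of the master problem. They do not apply to methods that separate at other points, such as the ellipsoid method.

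Two exponents remain open. For equally likely scenarios and a single level, our results place the exponent of $m$ between $d-1$ and $d$. For mixtures with $1<L<d$ levels, we have not determined the exact exponent.

**References**

Bern, M., Eppstein, D., Guibas, L., Hershberger, J., Suri, S., and Wolter, J. (1995). The centroid of points with approximate weights. In *Algorithms – ESA '95*, Lecture Notes in Computer Science 979, pages 460–472. Springer.

Blankenship, J. W. and Falk, J. E. (1976). Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19(2):261–281.

Homem-de-Mello, T. and Mehrotra, S. (2009). A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. *SIAM Journal on Optimization*, 20(3):1250–1273.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712.

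Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press.

Küçükyavuz, S. and Noyan, N. (2016). Cut generation for optimization problems with multivariate risk constraints. *Mathematical Programming*, 159:165–199.

Liu, X., Küçükyavuz, S., and Noyan, N. (2017). Robust multicriteria risk-averse stochastic programming models. *Annals of Operations Research*, 259:259–294.

Mutapcic, A. and Boyd, S. (2009). Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24(3):381–406.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer Academic Publishers.

Noyan, N., Meraklı, M., and Küçükyavuz, S. (2017). Two-stage stochastic programming under multivariate risk constraints with an application to humanitarian relief network design. arXiv:1701.06096.

Noyan, N. and Rudolf, G. (2013). Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61(4):990–1013. Preprint: Optimization Online, 2012.

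Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, pages 659–669.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *The Journal of Risk*, 2(3):21–41.

Rörig, T., Witte, N., and Ziegler, G. M. (2009). Zonotopes with large 2D-cuts. *Discrete & Computational Geometry*, 42:527–541. arXiv:0710.3116.

Rothschild, M. and Stiglitz, J. E. (1970). Increasing risk: I. A definition. *Journal of Economic Theory*, 2(3):225–243.

Zhang, S. and Sun, X. A. (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985. arXiv:1912.13278.
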